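# Tightening the Error Floor of Over-the-Air Knowledge Distillation through Within-Class Dispersion and Dilated Margins

Claude

*Autonomous unpublished manuscript*

***Abstract*—In `Air-CoKD`, devices share only class-wise average predictions, which are summed over a fading channel. The known convergence bound has an error floor that grows with the channel noise and with $\delta^{-2}$, where $\delta$ is the smallest predicted probability. This paper analyzes the actual Kullback-Leibler (KL) update, for Lipschitz and smooth pre-softmax scores and channels that are i.i.d. across rounds. For smooth convex losses whose strong convexity dominates the score curvature, the floor is at most $\gamma\Gamma^*/2$, where $\gamma$ is the distillation weight. The quantity $\Gamma^*$ is independent of the additive noise and is at most $\ln(1/\delta)$. Under data-weighted aggregation, it is also at most one eighth of the within-class variance of the optimal scores. For affine scores and $L$-smooth, $\rho$-strongly convex losses, the worst-case floor is exactly $\gamma\Gamma^*/(2+2\sqrt{\rho/L})$. A gradient bound logarithmic in $1/\delta$ holds without convexity. For the cross-entropy loss, we remove the floor when the initial tangent model separates the data after a class-wise dilation and the score curvature is at most a small multiple of $1/\ln^2T$. The average loss over $T$ rounds is then $O(\ln^2T/\sqrt T)$, with any fixed confidence and at every noise level. No constant step size improves this worst-case rate beyond the logarithmic factor. For separable binary logistic regression with an intercept and data-weighted aggregation, the dilation condition gives the exact threshold on $\gamma$.**

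***Index Terms*—Collaborative machine learning, over-the-air computation, knowledge distillation, error floor, convergence analysis.**

## I. Introduction

Collaborative machine learning over a weak network is limited by the cost of uploading models. Federated distillation [2] uploads one average prediction per class instead, and over-the-air computation (AirComp) lets all devices do so at once [3]. Zhang, Zhang, Yang, Wen, and Wang [1] combined these techniques with class-wise subcarrier allocation in `Air-CoKD`.

Their main theorem concerns a strongly convex base loss. As the number of rounds grows and the step size shrinks, its bound on the excess loss of device $k$ tends to the *error floor*

$$\frac{4\gamma^2M_kG^2}{\rho\,\delta^2}\Big(2+\sum_m\Omega_m\Big).\tag{1}$$

Here $M_k$ counts the local classes, $G$ bounds the gradient of the predictions, and $\Omega_m$ is the mean square error (MSE) of aggregation. Their non-convex theorem contains the same factor $\gamma^2M_kG^2/\delta^2$. Three difficulties stand in the way of a sharper result:

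- *Confident predictions:* The analysis in [1] replaces the KL loss by a quadratic surrogate scaled by $1/\delta$. This changes the update, and the bound deteriorates as the model becomes confident.
- *A moving teacher:* The teacher depends on the students and arrives one round late, so the update is not a gradient step on a fixed objective.
- *Uneven weights:* Fading and scheduling give the devices weights that need not match their data sizes.

We address these difficulties by using the fact that the teacher is an average of the students' own predictions. The contributions are as follows.

1) For smooth convex losses, we replace (1) by $\gamma\Gamma^*/2\le(\gamma/2)\ln(1/\delta)$. This needs one substantive new assumption, a bound on the score curvature, which cannot be dropped. For affine scores and strongly convex losses, we determine the worst-case floor including its constant (Theorems 1 and 2).
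2) For smooth non-convex losses and smooth scores, we bound the gradient floor by the same functional $\Gamma$ (Theorem 3).
3) For cross-entropy, we prove that the unmodified protocol has no floor under a dilated margin condition and small curvature (Theorem 4). The margin condition holds for every $\gamma$ and all aggregation weights if the device Jacobians have full row rank. It is sharp for binary logistic regression with an intercept and data-weighted aggregation. The rate is tight up to $\ln^2T$ among constant step sizes (Theorems 5 and 6).

Section II reviews earlier work. Sections III and IV give the preliminaries and the model. Section V bounds the floor, Section VI shows when it vanishes, and Section VII concludes. The appendices contain the proofs.

## II. Related Works

Besides [1], the closest analyses are those of Hu et al. [4], [5], who use class-wise teachers with a squared distillation loss. They already showed that the effect of zero-mean channel noise decays with the step size. Their gradient bound nevertheless retains a floor proportional to $\gamma$, the model's Lipschitz constant, and a uniform gradient bound. Seo et al. [6] proved that co-distillation reaches the labels in the kernel regime, for squared losses, common samples, and an ideal channel. Fang et al. [7] analyzed gossip distillation on a shared reference set and obtained capacity and heterogeneity floors. Dubey and Huo [8] gave matching rates for a quantized probe-logit scheme. None of these works determines the floor of the class-wise KL update.

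Several of our tools are standard. The functional $\Gamma$ is a dual gap function in the sense of variational inequalities [9]. Theorem 3 uses the envelope argument of Davis and Drusvyatskiy [10]. Theorem 4 follows the tangent-margin method of Nitanda et al. [11] and Ji and Telgarsky [12]; see also [13]. At $\gamma=0$ its margin condition is theirs. Theorem 5 parallels the separation criterion of Albert and Anderson [14]. What is new is the evaluation of the floor, the dilation that captures teacher feedback, and the matching lower bounds.

## III. Preliminaries

Let $\mathrm{sm}$ be the softmax map on $\mathbb R^M$, let $e_m$ be the $m$-th unit vector, and put $\operatorname{osc}(v)=\max_mv_m-\min_mv_m$. If probability vectors $p,p'$ have total variation distance $\tau$, then

$$|(p-p')^{\top}v|\le\tau\operatorname{osc}(v).\tag{2}$$

If $p=\mathrm{sm}(x)$ and $p'=\mathrm{sm}(x')$, Pinsker's inequality gives

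$$(p-p')^\top(x-x')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)\ge4\tau^2.\tag{3}$$

Together, (2) and (3) imply $\tau\le\operatorname{osc}(x-x')/4$.

## IV. System Model

### A. Local Models

Device $k\in\{1,\dots,K\}$ has parameter $w_k$, base loss $F_k$, and a dataset $\mathcal D_k$ of $D_k$ samples. Of these, $D_{k,m}$ belong to class $m$. Put $D=\sum_kD_k$ and $N_m=\sum_kD_{k,m}$. Classes with $N_m=0$ are not transmitted.

Sample $i$ has owner $k(i)$ and label $y_i$, and $i\sim j$ means $y_i=y_j$. Sums over $i\sim j$ run over ordered pairs. The *score* $z_i\in\mathbb R^M$ is a function of $w_{k(i)}$ with Jacobian $J_i$, and the *prediction* is $\phi_i=\mathrm{sm}(z_i)$.

For stacked parameters $\mathbf w=(w_1,\dots,w_K)$, define

$$\langle\mathbf w,\mathbf u\rangle=\sum_k\frac{D_k}{D}w_k^\top u_k,\qquad F(\mathbf w)=\sum_k\frac{D_k}{D}F_k(w_k),\qquad F^*=\inf F.$$

Norms $\|\cdot\|$ and gradients of stacked quantities refer to this inner product. The Euclidean norm is $\|\cdot\|_2$.

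### B. Aggregation and Update

Let $\phi_{k,m}^{t-1}$ be the average prediction of $w_k^{t-1}$ on a uniformly drawn batch of its class-$m$ samples. As in [1, eq. (16)], the teacher in round $t$ is

$$q_m^t=\sum_kc_{k,m}^t\phi_{k,m}^{t-1}+n_m^t,\qquad c_{k,m}^t=\frac{a_{k,m}^t\sqrt{p_{k,m}^t}\,|h_{k,m}^t|}{\sqrt{\theta_m^t}\,|S_m^t|}.$$

The symbols $a,p,h,\theta,S$ denote the allocation, power, channel, denoising factor, and scheduled set. The vector $n_m^t$ is the scaled real noise, and $c_{k,m}^t=0$ if $D_{k,m}=0$.

All devices use the same weight $\gamma>0$, and we write $\lambda=\gamma/2$. On a uniformly drawn batch $\mathcal B_k^t$ of size $B$, the update is $w_k^{t+1}=w_k^t-\eta g_k^t$, where

$$g_k^t=\nabla F_k(w_k^t,\mathcal B_k^t)+\frac\lambda B\sum_{i\in\mathcal B_k^t}J_i^\top\big[(\mathbf 1^\top q_{y_i}^t)\phi_i-q_{y_i}^t\big].\tag{4}$$

Each summand is the gradient of $-(q^t_{y_i})^\top\ln\phi_i$. Thus (4) is the KL update, and it remains defined when noise moves the teacher off the simplex. The initial point $\mathbf w^0$ is arbitrary, and $\mathbf w^{-1}=\mathbf w^0$.

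### C. Assumptions

**Assumption 1.** *(Loss) Each $F_k$ is bounded below and $L$-smooth. Its batch gradient is unbiased, with variance at most $\mu^2/B$.*

**Assumption 2.** *(Scores) Every difference of two coordinates of $z_i$ is $\Lambda$-Lipschitz and has an $H$-Lipschitz gradient.*

**Assumption 3.** *(Channel) The pairs $(c^t,n^t)$ are i.i.d. across rounds. These pairs, the gradient batches, and the upload batches are mutually independent. With $\bar c_{k,m}=\mathbb Ec^t_{k,m}$,*

$$\mathbb En_m^t=0,\qquad s_m:=\sum_k\bar c_{k,m}\le1,\qquad\mathbb E\Big(\sum_kc_{k,m}^t+\|n_m^t\|_1\Big)^2\le\nu^2.$$

**Remark 1.** The assumptions of [1] give $\Lambda\le\sqrt2G/\delta$, whereas the curvature bound $H$ is new. Affine scores have $H=0$. We do not assume a lower bound on the predictions.

Under i.i.d. fading, any fixed policy that depends on the current channel and uses the denoiser of [1, eq. (41)] satisfies the channel conditions at every noise level. Indeed, with $x_k=a_{k,m}\sqrt{p_{k,m}}|h_{k,m}|$, that denoiser is $\sqrt{\theta_m}=(\sigma^2+\sum_kx_k^2)/\sum_kx_k$. Cauchy–Schwarz then gives $\sum_kc_{k,m}\le1$ and noise variance at most $1/4$ per entry. Hence $\nu\le1+M/2$.

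We use the following constants throughout:

$$c_j=\frac{\bar c_{k(j),y_j}}{D_{k(j),y_j}},\quad\chi=\max_jN_{y_j}c_j,\quad\ell=\frac{\lambda\sqrt\chi\,\Lambda^2}4,\quad\Sigma=\frac{2\mu^2}B+2\lambda^2\Lambda^2\nu^2.$$

Note that $\sum_{j\sim i}c_j=s_{y_i}$.

## V. Convergence Analysis

### A. Upper Bound of the Knowledge Gap

For a reference model $\mathbf u$, define the *dispersion*

$$\Gamma(\mathbf u)=\sup_{x_1,\dots,x_D\in\mathbb R^M}\ \frac1D\sum_{i\sim j}c_j\big(\mathrm{sm}(x_i)-\mathrm{sm}(x_j)\big)^\top\big(z_i(\mathbf u)-x_i\big).\tag{5}$$

It depends only on the labelled scores of $\mathbf u$ and on the mean aggregation weights. Let $\delta(\mathbf u)$ be the smallest probability that $\mathbf u$ predicts on the training data, and let $\bar z_m$ be the mean score in class $m$. The within-class variance and the weight mismatch are

$$V(\mathbf u)=\frac1D\sum_i\|z_i(\mathbf u)-\bar z_{y_i}(\mathbf u)\|_2^2,\qquad\Upsilon=\sum_m\frac{N_m}D\sum_k\Big|\bar c_{k,m}-s_m\frac{D_{k,m}}{N_m}\Big|.$$

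We call the aggregation *data-weighted* if $\bar c_{k,m}=D_{k,m}/N_m$. In that case $\Upsilon=0$.

**Lemma 1.** *For every $\mathbf u$,*

$$0\le\Gamma(\mathbf u)\le\min\Big\{\ln\frac1{\delta(\mathbf u)},\ \frac{V(\mathbf u)}8+\Upsilon\ln\frac1{\delta(\mathbf u)}\Big\}.$$

*The constant $1/8$ cannot be reduced. The coefficient $1$ in the first bound cannot be reduced below $1-1/M$.*

*Proof.* See Appendix A. □

The mean distillation gradient with an up-to-date teacher is $\mathbf b(\mathbf w)$, where

$$b_k(\mathbf w)=\frac1{D_k}\sum_{i\in\mathcal D_k}\sum_{j\sim i}c_jJ_i^\top(\phi_i-\phi_j).$$

Let $\mathbb E_t$ condition on all randomness used to produce $\mathbf w^0,\dots,\mathbf w^t$, and set $\mathbf g^{-1}=0$.

**Lemma 2.** *Under Assumptions 1–3, $\mathbb E_t\|\mathbf g^t\|^2\le2\|\nabla F(\mathbf w^t)\|^2+\Sigma$. Moreover, for all fixed $\mathbf u$ and $\mathbf w$,*

$$\langle\mathbf b(\mathbf w),\mathbf u-\mathbf w\rangle\le\Gamma(\mathbf u)+\tfrac H2\|\mathbf u-\mathbf w\|^2,\tag{6}$$

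$$\begin{aligned}\mathbb E_t\|\mathbf w^{t+1}-\mathbf u\|^2\le{}&(1+\eta^2\ell^2)\|\mathbf w^t-\mathbf u\|^2-2\eta\langle(\nabla F+\lambda\mathbf b)(\mathbf w^t),\mathbf w^t-\mathbf u\rangle\\&+\eta^2\big(\mathbb E_t\|\mathbf g^t\|^2+\|\mathbf g^{t-1}\|^2\big).\end{aligned}\tag{7}$$

*Proof.* See Appendix B. □

### B. Convergence Bounds

*1) Convex case:* We add the following assumption and write $\Gamma^*=\Gamma(\mathbf w^*)$.

**Assumption 4.** *(Convexity) Each $F_k$ is $\rho$-strongly convex and has a minimizer $w_k^*$, where $\rho\ge\lambda H\ge0$.*

**Theorem 1.** *Let Assumptions 1–4 hold, and let $0<\eta\le1/(12L)$. Choose any $\xi\in[0,1]$ such that*

$$\alpha:=\frac{\rho-L\xi^2}{1+\xi}-\lambda H\ge0.$$

*Put $A=1-\eta\alpha+\eta^2\ell^2$, $Z_T=\sum_{t<T}A^{-t-1}$, and $\bar{\mathbf w}^T=Z_T^{-1}\sum_{t<T}A^{-t-1}\mathbf w^t$. Then*

$$(1+\xi-6\eta L)\,\mathbb E\big[F(\bar{\mathbf w}^T)-F^*\big]\le\lambda\Gamma^*+\frac{\|\mathbf w^0-\mathbf w^*\|^2}{2\eta Z_T}+\frac32\eta\Sigma.\tag{8}$$

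*Consequently:*

*(a) For $\eta=\eta_0/\sqrt T$, the expected excess loss is at most $\lambda\Gamma^*/(1+\xi)+O(T^{-1/2})$. If $\alpha>0$ and $\eta=4\ln T/(\alpha T)$, the remainder is $O(\ln T/T)$.*

*(b) If $\alpha>0$ and $2\eta\ell^2\le\alpha$, the last iterate satisfies*

$$\mathbb E\big[F(\mathbf w^T)-F^*\big]\le\frac L2\Big(1-\frac{\eta\alpha}2\Big)^T\|\mathbf w^0-\mathbf w^*\|^2+\frac L\alpha\big(2\lambda\Gamma^*+3\eta\Sigma\big).$$

*(c) All these bounds hold for each device separately, with $F_k$, $\|\cdot\|_2$, and $\ln(1/\delta_k^*)$ in place of $F$, $\|\cdot\|$, and $\Gamma^*$. Here $\delta_k^*$ is the smallest probability that $w_k^*$ predicts on $\mathcal D_k$.*

*Proof.* See Appendix C. □

The choice $\xi=0$ is always allowed and gives a floor of at most $\gamma\Gamma^*/2$. Compared with (1), the dependence on $1/\delta$ falls from quadratic to logarithmic, and only the value of $\delta$ at the optimum matters. The factors $M_k$, $G^2$, $1/\rho$, and $\Omega_m$ disappear. If $\Upsilon=0$ and the optimal scores are constant within each class, the floor is zero.

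The transceiver affects the floor only through its mean weights. Data-weighted aggregation therefore needs no channel inversion. Constant powers with $\sqrt{p_{k,m}}\propto D_{k,m}/\mathbb E|h_{k,m}|$ and a constant denoising factor achieve it under any positive power budget.

For affine scores we may take $\xi=\sqrt{\rho/L}$. The resulting floor is exact for every configuration of optimal scores.

**Theorem 2.** *Fix $L\ge\rho>0$, $\lambda>0$, $K\ge1$, a finite labelled list of score vectors, and $\zeta>0$. Use full batches and the ideal channel $c_{k,m}=1/K$, $n_m=0$. There are affine scores, $L$-smooth and $\rho$-strongly convex losses, and a common initial point with the following properties. Every device's optimal scores are the given list, and for all $\eta$ and $t$,*

$$F(\mathbf w^t)-F^*\ge\frac{\lambda\Gamma^*}{1+\sqrt{\rho/L}}-\zeta.$$

*Proof.* See Appendix D. □

**Remark 2.** Theorem 1 fails without a restriction on $H$. Take identical devices, the ideal channel, $F_k=\rho w^2/2$, and $z_i=\psi(w)x_i$, where $\psi(0)=0$ and the vectors $\mathrm{sm}(x_i)$ vary within some class. Then $\Gamma^*=0$. At any chosen $w>0$, set $\psi(w)=1$. By (3), $b_k$ is then a positive multiple of $\psi'(w)$, so a suitable negative slope makes $w$ an equilibrium.

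For arbitrary $H$, the standard estimate for gradient descent with bias at most $\lambda\Lambda$ [15] gives the floor $\lambda^2\Lambda^2/(2\rho)\le\gamma^2G^2/(4\rho\delta^2)$. This routine bound is preferable when $\gamma$ is very small.

*2) Non-convex case:* Put $L_1=2L+\lambda H$ and $L_2=3L+\lambda H$. Let $\mathbf u^t=\mathbf w^t-\nabla F(\mathbf w^t)/L_2$.

**Theorem 3.** *Under Assumptions 1–3, if $\eta\ell^2\le L$ and $0<\eta\le1/(8L_2)$, then*

$$\frac{1-4\eta L_2}{2L_2T}\sum_{t<T}\mathbb E\|\nabla F(\mathbf w^t)\|^2\le\frac\lambda T\sum_{t<T}\mathbb E\Gamma(\mathbf u^t)+\frac{F(\mathbf w^0)-F^*+\lambda\Gamma(\mathbf w^0)}{\eta L_1T}+\eta\Sigma.$$

*Proof.* See Appendix E. □

If all predictions are at least $\delta$, as in [1], the gradient floor is at most $\gamma L_2\ln(1/\delta)$. Lemma 1 gives a smaller value when $V(\mathbf u^t)$ and $\Upsilon$ are small.

## VI. Convergence without a Floor

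In this section the base loss is the cross-entropy, $F=-D^{-1}\sum_i\ln\phi_{i,y_i}$.

### A. The Dilated Margin

For an array $v=(v_i)$, define

$$(\mathsf Sv)_i=(1+\lambda s_{y_i})v_i-\lambda c_i\sum_{j\sim i}v_j.\tag{9}$$

Under data-weighted aggregation, $(\mathsf Sv)_i=v_i+\lambda(v_i-\bar v_{y_i})$. Thus $\mathsf S$ dilates each class about its centroid by the factor $1+\lambda$.

**Assumption 5.** *(Dilated margin) There are $\kappa>0$ and a unit vector $\mathbf d$ such that the array $v_i=J_i(\mathbf w^0)d_{k(i)}$ satisfies $(e_{y_i}-e_m)^\top(\mathsf Sv)_i\ge\kappa$ for all $i$ and all $m\ne y_i$.*

Let $\omega=\min_kD_k/D$, $\beta=1+\lambda+\lambda\chi$, and $z^0=\max_i\operatorname{osc}(z_i(\mathbf w^0))$. For $\eta_0>0$, put

$$R=\frac{\beta\,(\ln(MT)+z^0+1)}\kappa,\qquad C=e^{\eta_0^2\ell^2}\big[R^2+2\eta_0^2\Lambda^2(1+\lambda\nu)^2+2\eta_0(1+\lambda)\big].$$

With the other constants fixed, $C=O(\ln^2T)$.

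**Theorem 4.** *Let the base loss be the cross-entropy, and let Assumptions 2, 3, and 5 hold. Take $\eta=\eta_0/\sqrt T$ and $\zeta\in(0,1)$. If $H\le\zeta\omega/C$, then with probability at least $1-\zeta$,*

$$\frac1T\sum_{t<T}F(\mathbf w^t)\le\frac C{2\zeta\eta_0\sqrt T}.$$

*If $H=0$, the expectation of the left side is at most $C/(2\eta_0\sqrt T)$.*

*Proof.* See Appendix F. □

**Remark 3.** Suppose each device's stacked Jacobian at $\mathbf w^0$ has full row rank, with least singular value at least $\sigma_0$. Take the least-norm solution of $J_id_{k(i)}=(1+\lambda N_{y_i}c_i)e_{y_i}$. By (9), $(\mathsf Sv)_i=(1+\lambda s_{y_i})e_{y_i}$. After normalization, Assumption 5 holds with

$$\kappa=\frac{\sigma_0}{(1+\lambda\chi)\sqrt{\max_kD_k}}.$$

This is valid for **every** $\gamma$ and **all** aggregation weights, including the uniform weights of [1] with unbalanced classes.

For example, consider the non-convex network $z=W^{-1/2}\sum_{l=1}^Wa_l\psi(w_l^\top x)$, with fixed $a_l\in\{\pm1\}^M$, $\|x\|_2\le1$, and $|\psi'|,|\psi''|\le1$. It has $\Lambda\le2$ and $H\le2/\sqrt W$. If $1/\kappa$ and $z^0$ are bounded uniformly in $W$, a width of order $\ln^4T$ suffices.

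### B. Sharpness

Consider $M=2$ with both classes present. Suppose the scores are linear in the parameters. The differences $f_i=z_{i,1}-z_{i,2}$ then form a linear space $\mathcal V\subseteq\mathbb R^D$. We assume that $\mathcal V$ contains the constants, which holds when the models have intercepts. Define

$$\Delta(f)=\min_{y_i=1}f_i-\max_{y_i=2}f_i,\qquad\bar\Delta(f)=\bar f_1-\bar f_2\ \ge\Delta(f),$$

where $\bar f_m$ is the class mean. If the data are separable, meaning that some $f\in\mathcal V$ has $\Delta(f)>0$, then $F^*=0$. In that case put

$$\gamma^*=\sup_{f\in\mathcal V:\ \Delta(f)>0}\frac{2\Delta(f)}{\bar\Delta(f)-\Delta(f)}\in(0,\infty].$$

**Theorem 5.** *Consider this separable binary model with data-weighted aggregation.*

*(a) If $\gamma<\gamma^*$ and Assumption 3 holds, then from every initial point the expected average loss with $\eta=\eta_0/\sqrt T$ is $O(\ln^2T/\sqrt T)$.*

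*(b) If $\gamma>\gamma^*$, there is a point $\mathbf w^\circ$ with $F(\mathbf w^\circ)>0$ that is fixed for every step size, under full batches, constant weights, and zero noise.*

*Proof.* See Appendix G. □

Ordinary separability is therefore not enough. Apart from the boundary case, convergence from all initial points is decided by whether the dilated classes remain separable.

**Theorem 6.** *Let $M=2$, and let each device hold one sample of class 1 with score $(w,0)$ and $w^0=0$. Let $c_{k,1}=1/K$, and let the noise entries be i.i.d. $\mathcal N(0,\sigma^2)$ with $\sigma>0$. This instance satisfies the hypotheses of Theorem 4 with $H=0$. For all $T$ above a bound depending only on $\lambda$ and $\sigma$, and for every $\eta>0$,*

$$\frac1T\sum_{t<T}\mathbb EF(\mathbf w^t)\ge\frac{\lambda\sigma}{48000\sqrt T}.$$

*Proof.* See Appendix H. □

## VII. Conclusion

Under a curvature bound, the convex error floor of `Air-CoKD` is controlled by the dispersion $\Gamma^*$ and not by the aggregation MSE. For affine scores and strongly convex losses, its worst-case value is $\gamma\Gamma^*/(2+2\sqrt{\rho/L})$. For cross-entropy with small curvature, a dilated margin removes the floor, and noise affects only the rate. These results concern training loss, and the lower bound in Theorem 2 ranges over general smooth strongly convex base losses.

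Three questions remain open: 1) whether Theorem 3 is tight; 2) whether Assumption 5 is also necessary with more than two classes; 3) how the dispersion affects test accuracy.

## Appendix A: Proof of Lemma 1

Taking $x_i=z_i(\mathbf u)$ shows that $\Gamma\ge0$. Write $v_i=z_i(\mathbf u)$, $p_i=\mathrm{sm}(x_i)$, $\pi_i=\mathrm{sm}(v_i)$, and $P_{ij}=(p_i-p_j)^\top(v_i-x_i)$. Since $p_i-p_j$ sums to zero, we may replace scores by log-probabilities. This gives

$$P_{ij}=\mathrm{KL}(p_j\|\pi_i)-\mathrm{KL}(p_i\|\pi_i)-\mathrm{KL}(p_j\|p_i)\le\ln\frac1{\min_m\pi_{i,m}}.\tag{10}$$

The weights in (5) sum to at most one, which proves the first bound.

Let $\tau$ be the total variation distance between $p_i$ and $p_j$. By (2) and (3),

$$P_{ij}+P_{ji}\le\tau\operatorname{osc}(v_i-v_j)-4\tau^2\le\frac{\operatorname{osc}(v_i-v_j)^2}{16}\le\frac{\|v_i-v_j\|_2^2}8.$$

In class $m$, put $a=s_m/N_m$ and $c_{ij}=\min\{c_i,c_j,a\}$. These weights are symmetric and at most $1/N_m$, so

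$$\frac1D\sum_{i\sim j}c_{ij}P_{ij}\le\frac1{16D}\sum_{i\sim j}\frac{\|v_i-v_j\|_2^2}{N_{y_i}}=\frac V8.$$

The remaining weights satisfy $0\le c_j-c_{ij}\le(c_j-a)_++(a-c_i)_+$. Their sum, divided by $D$, is therefore at most $\Upsilon$. Applying (10) to them proves the second bound.

For sharpness, take $M$ samples of one class with $c_j=1/M$, $v_i=ue_i$, and $x_i=xe_i$, where $u,x>0$. Then

$$\Gamma\ge\Big(1-\frac1M\Big)\frac{e^x-1}{e^x+M-1}(u-x).$$

For $M=2$, $x=u/2$, and $u\to0$, the right side is asymptotic to $u^2/16=V/8$. For $x=\ln u$ and $u\to\infty$, it is asymptotic to $(1-1/M)\ln(1/\delta)$. □

## Appendix B: Proof of Lemma 2

By (2) and Assumption 2, $\|J_i^\top(p-p')\|_2\le\Lambda\tau$ for probability vectors at distance $\tau$. Each summand in (4) equals $\sum_m[q]_mJ_i^\top(\phi_i-e_m)$, so its norm is at most $\Lambda\|q\|_1$. Assumptions 1 and 3 now give the second-moment bound.

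With $k=k(i)$, Assumption 2 also gives

$$\operatorname{osc}\big(z_i(\mathbf u)-z_i(\mathbf w)-J_i(\mathbf w)(u_k-w_k)\big)\le\tfrac H2\|u_k-w_k\|_2^2.\tag{11}$$

Insert this into

$$\langle\mathbf b(\mathbf w),\mathbf u-\mathbf w\rangle=\frac1D\sum_{i\sim j}c_j(\phi_i-\phi_j)^\top J_i(u_{k(i)}-w_{k(i)}).$$

The main term is the expression in (5) at $x=z(\mathbf w)$. By (2) and $s_m\le1$, the remainder is at most $\frac H2\|\mathbf u-\mathbf w\|^2$. This proves (6).

The update is linear in the teacher, and $\mathbb E_tq_m^t=\sum_{j:y_j=m}c_j\phi_j(\mathbf w^{t-1})$. Hence $\mathbb E_t\mathbf g^t=(\nabla F+\lambda\mathbf b)(\mathbf w^t)+\lambda\mathbf o^t$, where

$$o_k^t=\frac1{D_k}\sum_{i\in\mathcal D_k}\sum_{j\sim i}c_jJ_i^\top\big(\phi_j(\mathbf w^t)-\phi_j(\mathbf w^{t-1})\big).$$

The two predictions in each term are at distance at most $\Lambda\eta\|g_{k(j)}^{t-1}\|_2/4$. Jensen's inequality gives

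$$\|\mathbf o^t\|^2\le\frac{\eta^2\Lambda^4}{16D}\sum_jN_{y_j}c_j\|g_{k(j)}^{t-1}\|_2^2\le\frac{\eta^2\chi\Lambda^4}{16}\|\mathbf g^{t-1}\|^2.$$

Thus

$$2\eta\lambda|\langle\mathbf o^t,\mathbf w^t-\mathbf u\rangle|\le\eta^2\ell^2\|\mathbf w^t-\mathbf u\|^2+\eta^2\|\mathbf g^{t-1}\|^2.$$

Expanding $\|\mathbf w^t-\eta\mathbf g^t-\mathbf u\|^2$ proves (7). □

## Appendix C: Proof of Theorem 1

Let $\mathbf d=\mathbf w-\mathbf w^*$ and $a=\xi/(1+\xi)$. Bound $F(\mathbf w^*+a\mathbf d)$ above by smoothness at $\mathbf w^*$ and below by strong convexity at $\mathbf w$:

$$F^*+\tfrac L2a^2\|\mathbf d\|^2\ge F(\mathbf w)-(1-a)\langle\nabla F(\mathbf w),\mathbf d\rangle+\tfrac\rho2(1-a)^2\|\mathbf d\|^2.$$

Rearranging and using (6) gives

$$\langle(\nabla F+\lambda\mathbf b)(\mathbf w),\mathbf d\rangle\ge(1+\xi)(F(\mathbf w)-F^*)+\tfrac\alpha2\|\mathbf d\|^2-\lambda\Gamma^*.$$

Define

$$f_t=\mathbb EF(\mathbf w^t)-F^*,\quad G_t=\mathbb E\|\mathbf g^t\|^2,\quad X_t=\mathbb E\|\mathbf w^t-\mathbf w^*\|^2+2\eta^2G_{t-1}.$$

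Smoothness and Lemma 2 give $G_t\le4Lf_t+\Sigma$. Since $A\ge1/2$, (7) yields

$$X_{t+1}\le AX_t-2\eta\big[(1+\xi-6\eta L)f_t-\lambda\Gamma^*-\tfrac32\eta\Sigma\big].\tag{12}$$

Divide by $A^{t+1}$, sum over $t<T$, and apply Jensen's inequality. This proves (8).

For (a), the step $\eta_0/\sqrt T$ gives $Z_T\ge Te^{-\eta_0^2\ell^2}$. For large $T$, the step $4\ln T/(\alpha T)$ gives $A\le1-\eta\alpha/2$, and hence $Z_T\ge A^{-T}\ge T^2$.

For (b), drop the term containing $f_t$ in (12), iterate with $A\le1-\eta\alpha/2$, and use $f_T\le LX_T/2$.

For (c), note that (10) holds for any probability vector $p_j$, including a delayed prediction. Together with (11), it gives

$$(\mathbb E_tg_k^t-\nabla F_k(w_k^t))^\top(w_k^*-w_k^t)\le\lambda\ln(1/\delta_k^*)+\tfrac{\lambda H}2\|w_k^*-w_k^t\|_2^2.$$

The second-moment bound also holds per device. Hence (12) holds for device $k$ with the stated substitutions. □

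## Appendix D: Proof of Theorem 2

Let $(v_i)$ be the given list, and assume $\Gamma^*>0$, since otherwise the claim is immediate. Index the $K$ copies of sample $i$ by $(k,i)$. In terms of the probabilities $p_{k,i}$ and their class means $q_m$, the expression in (5) is

$$\frac1D\sum_{k,i}(p_{k,i}-q_{y_i})^\top(v_i-\ln p_{k,i}).$$

For fixed $q$, each term is concave in $p_{k,i}$. Averaging $p_{k,i}$ over $k$ leaves $q$ unchanged and does not decrease the sum. We may therefore choose vectors $p_i$, common to all devices, whose value $g$ is positive and at least $\Gamma^*-\zeta/\lambda$.

Put $x=(\lambda g/\sqrt{L\rho})^{1/2}$. Give each device a scalar parameter and the scores

$$z_i(w)=v_i+\frac wx(\ln p_i-v_i).$$

Let $F_k(0)=F_k'(0)=0$, with $F_k''=L$ for $w<x/(1+\sqrt{L/\rho})$ and $F_k''=\rho$ beyond that point. The minimizer is $0$, where the scores are $v_i$. Integration gives

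$$F_k'(x)=x\sqrt{L\rho},\qquad F_k(x)=\frac{x^2\sqrt{L\rho}}{1+\sqrt{\rho/L}}=\frac{\lambda g}{1+\sqrt{\rho/L}}.$$

When all devices are at $x$, we have $b_k=-g/x$, so $F_k'(x)+\lambda b_k=0$. A run started there never moves. □

## Appendix E: Proof of Theorem 3

Let $U=F+\lambda\Gamma$, which is continuous by (2), and define

$$\Phi(\mathbf w)=\inf_{\mathbf u}\big\{U(\mathbf u)+\tfrac{L_1}2\|\mathbf u-\mathbf w\|^2\big\}\ge F^*.$$

Write $Y_t=\mathbb E_t\|\mathbf g^t\|^2+\|\mathbf g^{t-1}\|^2$. Smoothness, (6), (7), and $\eta\ell^2\le L$ give

$$\mathbb E_t\|\mathbf w^{t+1}-\mathbf u\|^2\le(1+\eta L_1)\|\mathbf w^t-\mathbf u\|^2-2\eta[F(\mathbf w^t)-U(\mathbf u)]+\eta^2Y_t.$$

Multiply by $L_1/2$, add $U(\mathbf u)$, and take the infimum over a countable dense set of $\mathbf u$. This yields

$$\mathbb E_t\Phi(\mathbf w^{t+1})\le\Phi(\mathbf w^t)-\eta L_1[F(\mathbf w^t)-\Phi(\mathbf w^t)]+\tfrac12L_1\eta^2Y_t.$$

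Evaluating the objective in $\Phi(\mathbf w^t)$ at $\mathbf u^t$ shows that

$$F(\mathbf w^t)-\Phi(\mathbf w^t)\ge\frac{\|\nabla F(\mathbf w^t)\|^2}{2L_2}-\lambda\Gamma(\mathbf u^t).$$

Sum over $t<T$. The claim follows from $\Phi(\mathbf w^0)\le U(\mathbf w^0)$ and $\sum_t\mathbb EY_t\le2\sum_t(2\mathbb E\|\nabla F(\mathbf w^t)\|^2+\Sigma)$. □

## Appendix F: Proof of Theorem 4

*Step 1: A descent inequality.* Let $r_i=\phi_i-e_{y_i}$, $\epsilon_i=1-\phi_{i,y_i}$, and $\mathcal E=D^{-1}\sum_i\epsilon_i$. Since $\phi_i-\phi_j=r_i-r_j$ for $i\sim j$, every array $x$ satisfies

$$\mathcal I(x):=\frac1D\sum_i\Big[r_i+\lambda\sum_{j\sim i}c_j(\phi_i-\phi_j)\Big]^\top x_i=\frac1D\sum_ir_i^\top(\mathsf Sx)_i.\tag{13}$$

Put $\mathbf u=\mathbf w^0+R\mathbf d$, and suppose that $H\max\{\|\mathbf w-\mathbf u\|^2,R^2\}\le\omega$. Apply (11) at $\mathbf w$ and at $\mathbf w^0$, using $\|w_k-u_k\|_2^2\le\|\mathbf w-\mathbf u\|^2/\omega$ and $\|d_k\|_2^2\le1/\omega$. This gives

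$$J_i(\mathbf w)(w_{k(i)}-u_{k(i)})=z_i(\mathbf w)-Rv_i+o_i,\qquad\operatorname{osc}(o_i)\le z^0+1.$$

Hence $\langle(\nabla F+\lambda\mathbf b)(\mathbf w),\mathbf w-\mathbf u\rangle=\mathcal I(z)-R\,\mathcal I(v)+\mathcal I(o)$.

The second form of (13) and Assumption 5 give $-\mathcal I(v)\ge\kappa\mathcal E$. Since $\mathsf S$ increases the largest oscillation by a factor of at most $\beta$, (2) gives $\mathcal I(o)\ge-\beta(z^0+1)\mathcal E$.

In the first form of (13), replace $z_i$ by $\ln\phi_i$. Let $\mathrm{Ent}$ denote entropy, and note that $-\phi_j^\top\ln\phi_i\ge0$. Then

$$\mathcal I(z)\ge F(\mathbf w)-\frac{1+\lambda}D\sum_i\mathrm{Ent}(\phi_i).$$

Use $-p\ln p\le1-p$ for the true class. For the other classes, use $-p\ln p\le(a-1)p+e^{-a}$ with $a=\ln(MT)$. This gives $\mathrm{Ent}(\phi_i)\le\epsilon_i\ln(MT)+1/T$. By the choice of $R$, the total coefficient of $\mathcal E$ is nonnegative, so

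$$\langle(\nabla F+\lambda\mathbf b)(\mathbf w),\mathbf w-\mathbf u\rangle\ge F(\mathbf w)-\frac{1+\lambda}T.\tag{14}$$

*Step 2: Stopping.* For cross-entropy, $\mathbb E_t\|\mathbf g^t\|^2\le\Lambda^2(1+\lambda\nu)^2$, and the proof of (7) uses only unbiasedness from Assumption 1. Put

$$A=1+\eta^2\ell^2,\qquad\varrho=2\eta^2\Lambda^2(1+\lambda\nu)^2+\frac{2\eta(1+\lambda)}T,$$

$$X_t=\|\mathbf w^t-\mathbf u\|^2+\eta^2\|\mathbf g^{t-1}\|^2.$$

Whenever (14) holds at $\mathbf w^t$, (7) gives $\mathbb E_tX_{t+1}\le AX_t-2\eta F(\mathbf w^t)+\varrho$. At such times, the nonnegative process

$$Y_t=A^{T-t}X_t+2\eta\sum_{s<t}F(\mathbf w^s)+A^T(T-t)\varrho$$

satisfies $\mathbb E_tY_{t+1}\le Y_t$. Also $Y_0\le C$.

Stop when $Y_t$ first exceeds $C/\zeta$. Before that time, both $\|\mathbf w^t-\mathbf u\|^2$ and $R^2$ are at most $C/\zeta$, so (14) holds. The stopped process is thus a nonnegative supermartingale, and it stops by time $T$ with probability at most $\zeta$. Otherwise, $2\eta\sum_{t<T}F(\mathbf w^t)\le Y_T\le C/\zeta$.

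If $H=0$, then (14) holds everywhere and $\mathbb EY_T\le C$. □

## Appendix G: Proof of Theorem 5

Here $\mathsf S$ fixes the constants, and $\Delta(\mathsf Sf)=\Delta(f)-\lambda(\bar\Delta(f)-\Delta(f))$.

(a) If $\gamma<\gamma^*$, some $f\in\mathcal V$ has $\Delta(\mathsf Sf)>0$. After adding a constant, $\mathsf Sf$ is positive on class 1 and negative on class 2. Thus Assumption 5 holds at every initial point, and Theorem 4 applies with $H=0$.

(b) Let $\mathcal V_0$ consist of the zero-sum elements of $\mathcal V$. Every nonzero $f\in\mathcal V_0$ has $\Delta(\mathsf Sf)<0$. If $\Delta(f)>0$, this follows from $\gamma>\gamma^*$. If $\Delta(f)\le0$, the only alternative is $\Delta(f)=\bar\Delta(f)=0$, which forces $f$ to be constant. By homogeneity and compactness, $\Delta(\mathsf Sf)\le-c\|f\|_2$ on $\mathcal V_0$ for some $c>0$.

Let $\varsigma_i=1$ on class 1 and $\varsigma_i=-1$ on class 2. For $f\in\mathcal V_0$ and $a\in\mathbb R$, put $x_i=\varsigma_i(f_i+a)$ and $\epsilon_i=1/(1+e^{x_i})$. By strict monotonicity, there is a unique $a=a(f)$ for which the $\epsilon_i$ have the same sum $E$ in both classes. It is continuous in $f$ by the implicit function theorem. With this choice, define

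$$\Psi_f(f')=\sum_i\varsigma_i\epsilon_i(\mathsf Sf')_i.$$

Then $\Psi_f(\mathbf 1)=0$. By (13), any parameter realizing $f+a(f)\mathbf 1$ is an equilibrium if $\Psi_f$ vanishes on $\mathcal V_0$.

We show that $\Psi_f(f)=\sum_i\epsilon_i(\mathsf Sx)_i$ is negative for large $\|f\|_2$.

- Suppose some $x_i\le-D$. Since $\epsilon_i$ decreases with $x_i$, we have $\sum_i\epsilon_i(x_i-\bar x_{y_i})\le0$. Each $\epsilon_ix_i$ is at most $1/e$. Hence $\Psi_f(f)\le-D/2+D/e<0$.
- Suppose all $x_i>-D$, and let $\underline x_m$ be the smallest $x_i$ in class $m$. Then $\epsilon_i/E\le(1+e^D)e^{-(x_i-\underline x_{y_i})}$. Moreover, $\underline x_1+\underline x_2=\Delta(f)$ and $\bar x_1+\bar x_2=\bar\Delta(f)$. Therefore

$$\frac{\Psi_f(f)}E=\Delta(\mathsf Sf)+(1+\lambda)\sum_i\frac{\epsilon_i}E(x_i-\underline x_{y_i})\le-c\|f\|_2+(1+\lambda)D(1+e^D).$$

The continuous vector field $f\mapsto\Psi_f$ on $\mathcal V_0$ thus points inward on a large sphere. By Brouwer's theorem it has a zero. The corresponding scores are finite, so the loss there is positive. □

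## Appendix H: Proof of Theorem 6

Assumption 5 holds because $\mathsf S$ fixes arrays that are constant within a class. All devices follow the same trajectory. With $\epsilon_t=1/(1+e^{w^t})$, (4) becomes

$$w^{t+1}=w^t+\eta\big[\epsilon_t+\lambda(\epsilon_t-\epsilon_{t-1})-\lambda\iota_t\big].$$

Here $\iota_t$ is conditionally Gaussian, with mean zero and variance $\sigma^2(\epsilon_t^2+(1-\epsilon_t)^2)\in[\sigma^2/2,\sigma^2]$. Put $\Xi_t=\sum_{s<t}\iota_s$ and $\Theta=\sum_{s<T}\epsilon_s$. For $t\le T$,

$$w^t/\eta\le\Theta+\lambda-\lambda\Xi_t.\tag{15}$$

We have $\mathbb E\Xi_t^2\in[t\sigma^2/2,\,t\sigma^2]$, and induction gives $\mathbb E\Xi_t^4\le3t^2\sigma^4$. By Hölder's inequality, $\mathbb E|\Xi_t|\ge\sigma\sqrt{t/24}$. Since $\Xi_t$ has mean zero, $\mathbb E(\Xi_t)_+\ge\sigma\sqrt t/10$. The Paley–Zygmund inequality then gives

$$\Pr\big(\Xi_t\ge\sigma\sqrt t/20\big)\ge1/400.$$

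Suppose that $\mathbb E\Theta\le\lambda\sigma\sqrt T/48000$. By Markov's inequality, $\Theta\le\lambda\sigma\sqrt T/60$ with probability at least $1-1/800$. Let $\sigma\sqrt T\ge60$ and $T/2\le t<T$. Then $\sqrt t/20\ge\sqrt T/30$, so (15) gives $w^t\le0$ with probability at least $1/800$.

It follows that $\mathbb E\epsilon_t\ge1/1600$ for these $t$, and so $\mathbb E\Theta\ge\lfloor T/2\rfloor/1600$. This contradicts the supposition for large $T$, uniformly in $\eta$. Finally, $F(\mathbf w^t)\ge\epsilon_t$. □
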